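\documentclass[aps,pra,reprint,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{task}{Task}

\newcommand{\Id}{\mathds{1}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ev}[1]{\langle v|#1|v\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Four-Designs Suffice for the Replica Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Cotler, Huang and Li showed that telling the maximally mixed state on $n$ qubits from $(\Id+\epsilon\,UZ^{\otimes n}U^\dagger)/2^n$, with $\epsilon=\frac{1}{3k}$, takes order $2^n$ measurements of $k$ replicas when $U$ comes from a unitary $2k$-design. We prove that the design order need not grow with $k$. At the same $\epsilon$ and for every $k$, any $8$-design forces order $2^n$ measurements and any $4$-design forces order $2^{n/2}$, whereas two replicas suffice for the Clifford $3$-design. Here a $t$-design may have diamond-norm error $2^{-nt}$. For constant $\epsilon$ and $4\le t\le 2^{n/100}$, every $t$-design stays exponentially hard up to order $tn$ replicas, and this guarantee is optimal up to a constant factor. The proofs rest on a dimension-free inequality that bounds the power of any measurement by an eight-point out-of-time-order correlator. We also use it to classify the analogous task for products of single-qubit observables along a fixed finite set of axes: at constant $\epsilon$, the number of replicas needed is $1$, $2$, or $\Theta(n)$.
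\end{abstract}

\maketitle

\section{Introduction}

Suppose an experimentalist holds a sample that looks completely featureless, and suspects that one observable from a long list has a nonzero expectation value. If she can entangle several replicas of the sample before measuring, how many replicas does she need in order to find out quickly?

When the list consists of the $n$-qubit Pauli operators, the answer is two. Measurements of one replica at a time take exponentially long, while Bell measurements on pairs finish in $O(n)$ rounds~\cite{HKP21,CCHL21a}. Chen, Cotler, Huang and Li~\cite{CCHL21b} turned this separation into a hierarchy. Their list consists of the observables $UZ^{\otimes n}U^\dagger$, where $U$ ranges over a unitary $2k$-design, and they proved that $k$ replicas do not suffice. The order $2k$ arises because an outcome probability has degree $k$ in the observable, and the proof computes its second moment. Each level of the hierarchy thus uses a more random ensemble than the one below it.

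Later work found sharper hierarchies for other tasks. A single extra replica can give an exponential advantage in estimating nonlinear functions~\cite{YLD25,Zeng26} or Weyl--Heisenberg observables~\cite{NTGK25}. For a specially chosen list of $M$ observables, sample-efficient shadow tomography needs $\Omega(\log M)$ replicas~\cite{OneMany}. These results use Haar-random states or specific algebraic structure. For a general $t$-design, we know of no guarantee beyond the $t/2$ replicas of Ref.~\cite{CCHL21b}.

We determine how far that guarantee can be improved. For a signal of constant strength, the number of replicas that every $t$-design withstands is not $t/2$ but $\Theta(tn)$, provided $4\le t\le 2^{n/100}$. There is a jump at $t=4$: a $3$-design can be beaten with two replicas, while every $4$-design requires a number proportional to $n$. For the weak signals used in Ref.~\cite{CCHL21b}, one design of constant order serves at every level of the hierarchy.

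This may be unexpected, since a $4$-design does not fix the statistics of a measurement on many replicas. Low-order designs are known to fool some shallow circuits~\cite{GSZ25}, but they need not be pseudorandom in general~\cite{DHP26}. Our adversary has unlimited computational power, and is restricted only in the number of replicas it measures at once.

Below we state the results on designs and the criterion behind them, apply the criterion to product observables, and list some open questions. Complete proofs are in the Appendix.

\section{Results on Design Order}

An \emph{ensemble} $\calE$ is a distribution over traceless Hermitian operators $O$ on $n$ qubits with $\|O\|\le1$. Let $0<\epsilon\le1$.

\begin{task}[Ensemble testing]\label{task}
Given copies of $\rho$, decide whether $\rho=\Id/2^n$ or $\rho=(\Id+\epsilon O)/2^n$, where $O$ is drawn once from $\calE$ and is not revealed.
\end{task}

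\noindent In each round, a \emph{$k$-replica protocol} performs an arbitrary POVM on $k$ fresh copies. The POVM may depend on earlier outcomes, and only classical information passes between rounds. The protocol must be correct with probability at least $2/3$ in each case, where the second case is averaged over $O$. We call the task \emph{$k$-replica hard} if it takes $2^{\Omega(n)}$ rounds.

The ensemble of a design $\calD$ is the law of $O=UZ^{\otimes n}U^\dagger$ for $U\sim\calD$. Throughout, a $t$-design is allowed diamond-norm error $2^{-nt}$. This is the convention of Ref.~\cite{CCHL21b} with its error parameter $\delta$ set to $1$; see Definition~\ref{def:design}.

\begin{theorem}[Constant order suffices]\label{thm:constant}
There is an absolute constant $c>0$ such that, for all $n$, $k$ and $\epsilon$, a $k$-replica protocol for the ensemble of a $t$-design needs at least
\begin{equation}
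\frac{c\,2^{\gamma n}}{\big((1+\epsilon)^k-1\big)^2}
\end{equation}
rounds, where $\gamma=1/2$ if $t\ge4$ and $\gamma=1$ if $t\ge8$.
\end{theorem}

\noindent For $\epsilon\le 1/k$ and $t=8$ this is $\Omega(2^n/(k\epsilon^2))$ copies in total, which is the bound that Ref.~\cite{CCHL21b} obtains from a $2k$-design. The interleaved Clifford circuits used there form an $8$-design at depth $O(n)$ for large $n$~\cite{Haferkamp23}. The depth therefore need not depend on $k$, and the condition $n\gg k^2$ can be dropped.

The order $4$ cannot be lowered. The Clifford group is an exact $3$-design~\cite{Webb16,Zhu17} whose ensemble consists of Pauli operators, so $O(n/\epsilon^4)$ Bell measurements solve the task. Nor can $\gamma$ exceed $1$ for any fixed $t$. There are $t$-designs with $2^{O(tn)}$ elements, and for these, classical shadows~\cite{HKP20} solve the task with $O(2^ntn/\epsilon^2)$ single-copy measurements.

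Theorem~\ref{thm:constant} shows that a $4$-design is hard for all $k\le n/(10\epsilon)$. Higher orders extend this range in proportion.

\begin{theorem}[Hardness of $t$-designs]\label{thm:general}
Let $n$ exceed an absolute constant, let $4\le t\le2^{n/100}$ and $2^{-n/100}\le\epsilon\le1$, and put $\lambda=\log_2(2/\epsilon)$. If
\begin{equation}
k\le\frac{tn}{1000\,\epsilon^2\lambda},
\end{equation}
then a $k$-replica protocol for the ensemble of any $t$-design needs $\Omega\big(2^{\min(n,\,tn/\lambda)/500}\big)$ rounds.
\end{theorem}

\begin{theorem}[Easiness of small designs]\label{thm:easy}
For all $n$ and $t$ there is an exact $t$-design such that, for every $\epsilon$, a single measurement on $O(tn/\epsilon^2)$ replicas solves the task with probability $9/10$.
\end{theorem}

\noindent Theorem~\ref{thm:easy} follows from standard tools, and its role is to show that Theorem~\ref{thm:general} is sharp. For constant $\epsilon$ the two numbers of replicas agree up to a constant factor. For small $\epsilon$ they differ by a factor $O(\lambda)$.

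Both lower bounds come from one quantity. Draw $O_1,\dots,O_4$ independently from $\calE$, and form the out-of-time-order correlator
\begin{equation}\label{eq:F}
F=2^{-n}\tr(O_1O_2\,O_3O_4\,O_2O_1\,O_4O_3).
\end{equation}
For unitary $O_i$, this is the normalized trace of the group commutator of $O_1O_2$ and $O_3O_4$.

\begin{theorem}[Correlator criterion]\label{thm:otoc}
For every ensemble and all $k$ and $\epsilon$, a $k$-replica protocol needs at least
\begin{equation}
\frac{(\E|F|)^{-1/4}}{60\,\big((1+\epsilon)^k-1\big)^2}
\end{equation}
rounds.
\end{theorem}

Here is the idea. A measurement on $k$ replicas is useful only if its outcome is correlated with $O^{\otimes m}$, for some $m\le k$ and for many $O$ at once. We prove that any family of observables which can be jointly measured in this weak sense has a large average correlator (Lemma~\ref{lem:main}). The inequality does not involve the dimension, so it applies to $O^{\otimes m}$ at no cost. The correlator of the tensor powers is just $F^m$.

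For Pauli operators $F=\pm1$. The signs cancel on average when $m=1$, but $F^2=1$, and this is what Bell measurements exploit. For a $4$-design, $|F|$ itself is exponentially small on average: each $O_i$ occurs twice in $F$, so fourth moments control $\E|F|^2$. Since $|F|\le1$, all higher powers are then small as well. No higher moment of the design is needed.

Eight-point correlators are known to separate Clifford dynamics from Haar-random dynamics~\cite{RY17,LOZH21}, and traces of crossing words measure noncommutativity in matrix concentration~\cite{Tropp18,BBvH23}. Our two uses of Cauchy--Schwarz resemble the four-cycle test for quasirandom graphs~\cite{CGW89}. The new ingredient is the bound on all measurements in terms of such a correlator.

\section{Application to Product Observables}

Theorem~\ref{thm:otoc} also applies to ensembles that are far from designs. Fix a nonempty finite set $\calA$ of pairwise non-parallel unit vectors in $\mathbb{R}^3$. Choose an axis $a_i\in\calA$ uniformly and independently for each qubit, and let
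\begin{equation}
O=(a_1\cdot\vec\sigma)\otimes\cdots\otimes(a_n\cdot\vec\sigma).
\end{equation}
The states in Task~\ref{task} can then be prepared with classical randomness and single-qubit gates.

\begin{theorem}[Trichotomy]\label{thm:product}
For this ensemble the following holds, with constants depending only on $\calA$.
\begin{enumerate}
\item If $\calA$ lies in a plane through the origin, then $O(n/\epsilon^2)$ single-copy measurements solve the task.
\item If $\calA$ consists of three orthogonal axes, then the task is $1$-replica hard, and $O(n/\epsilon^4)$ two-replica measurements solve it.
\item In every other case there is $c>0$ such that the task is $k$-replica hard for all $k\le cn/\epsilon$. A single measurement on $O(n/\epsilon^2)$ replicas solves it.
\end{enumerate}
\end{theorem}

\noindent The second case is known~\cite{HKP21,CCHL21a,CGY24} and the first is elementary. The third shows how fragile the two-replica advantage for Pauli operators is. Adding the single observable $(X+Z)/\sqrt2$ to $X,Y,Z$ raises the number of replicas needed at constant $\epsilon$ from $2$ to $\Theta(n)$. The lower bound carries over to shadow tomography of these $4^n$ products, since estimating them all to error $\epsilon/3$ solves the task.

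The first case explains why Theorem~\ref{thm:otoc} uses eight points. For two axes at $45^\circ$, the four-point correlator $2^{-n}\tr(O_1O_2O_1O_2)$ has mean absolute value $2^{-n}$, and yet one replica suffices.

\section{Discussion}

We have shown that fourth moments already obstruct measurements on linearly many replicas. At constant signal strength and for $4\le t\le2^{n/100}$, we have also found the number of replicas that a $t$-design is guaranteed to withstand, up to a constant factor. Two quantitative gaps remain. We do not know whether designs of order $4$ to $7$ force $2^n$ rounds rather than $2^{n/2}$, or whether the factor $\lambda$ in Theorem~\ref{thm:general} is necessary.

For a fixed set of axes, the correlator criterion is exact: $\E|F|$ decays exponentially precisely when no constant number of replicas suffices at constant $\epsilon$. It would be interesting to know for which other ensembles a large correlator leads to an efficient protocol. One could also try to bound $\E|F|$ directly for chaotic Hamiltonian dynamics, where no design property may be available.

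Finally, our protocols keep no quantum information between rounds. Lemma~\ref{lem:main} holds for measurements on any number of copies, but our use of it sums over all subsets of a batch. Whether every $4$-design is also hard for a persistent quantum memory of $o(n^2)$ qubits is a question that this argument does not answer.

\onecolumngrid
\appendix

\section{Technical Preliminaries}

\subsection{Notation}

Put $d=2^n$ and $\rho_O=(\Id+\epsilon O)/d$. On any finite-dimensional Hilbert space, $\tau$ denotes the trace divided by the dimension. We write $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. For $S\subseteq[k]$, the operator $O^S$ acts on $k$ replicas as $O$ on each replica in $S$ and as the identity elsewhere. The letters $C,C_0,C_1$ denote absolute constants. Note that $|F|\le1$ for every ensemble.

A random unit vector $v$ is \emph{isotropic} if $\E_v\ev{X}=\tau(X)$ for every operator $X$.

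\subsection{Unitary Designs}

\begin{definition}\label{def:design}
A distribution $\calD$ on $U(d)$ is a \emph{$t$-design} if the channel $X\mapsto\E_{U\sim\calD}U^{\otimes t}X(U^\dagger)^{\otimes t}$ is within $d^{-t}$, in diamond norm, of the corresponding channel for the Haar measure. It is \emph{exact} if the two channels coincide.
\end{definition}

Let $O=UZ^{\otimes n}U^\dagger$ and $s\le t$. Apply both channels to $(Z^{\otimes n})^{\otimes s}\otimes(\Id/d)^{\otimes(t-s)}$, which has trace norm $d^s$, and trace out the last $t-s$ factors. This gives
\begin{equation}\label{eq:design}
\big\|\E_{\calD}O^{\otimes s}-\E_{\Haar}O^{\otimes s}\big\|_1\le d^{\,s-t}.
\end{equation}
The lower bounds use no other property of a design.

\subsection{Haar Averages and Concentration}

For Haar-random $U$, the operators $O$ and $-O$ have the same law. The average of $O\otimes O$ is a linear combination of $\Id$ and the swap $\mathsf{S}$, and its coefficients are fixed by $\tr O=0$ and $\tr O^2=d$. Hence
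\begin{equation}\label{eq:haar2}
\E_{\Haar}O\otimes O=\frac{d\,\mathsf{S}-\Id}{d^2-1},\qquad
\E_{\Haar}OXO=\tau(X)\Id-\frac{X-\tau(X)\Id}{d^2-1}.
\end{equation}
We use sub-Gaussian concentration on products of unitary groups in the following form.

\begin{fact}[See \cite{MM13}]\label{fact:conc}
Let $f:U(d)^r\to\mathbb{C}$ be $L$-Lipschitz for the metric $(\sum_i\|U_i-U_i'\|_{\HS}^2)^{1/2}$. For independent Haar-random unitaries and all $p\ge2$, we have $(\E|f-\E f|^p)^{1/p}\le CL\sqrt{p/d}$.
\end{fact}

\section{Upper Bound}

The next lemma is an instance of the quantum OR test~\cite{Aaronson06,HLM17}. We include the short proof.

\begin{lemma}\label{lem:or}
If $\calE$ is supported on $M$ traceless Hermitian unitaries, then one measurement on $k=\lceil8\epsilon^{-2}\ln(1000M)\rceil$ replicas solves Task~\ref{task} with probability at least $9/10$.
\end{lemma}

\begin{proof}
For each $O$ in the support, let $\Lambda_O$ be the spectral projector of $\sum_{i=1}^kO^{\{i\}}$ for the interval $[\epsilon k/2,\infty)$. Measuring $O$ on each replica gives independent signs, with mean $0$ for $\Id/d$ and mean $\epsilon$ for $\rho_O$. By Hoeffding's inequality, both $\tau(\Lambda_O)$ and $1-\tr(\Lambda_O\rho_O^{\otimes k})$ are at most $p=e^{-k\epsilon^2/8}\le1/(1000M)$.

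Let $\Pi$ be the spectral projector of $\Lambda=\sum_O\Lambda_O$ for $[0,1/25)$. Measure $\{\Pi,\Id-\Pi\}$, and answer ``maximally mixed'' on outcome $\Pi$. For $\rho=\Id/d$ the error probability is at most $25\,\tau(\Lambda)\le25Mp\le1/40$.

For $\rho=\rho_O$, note that $\|\Pi\Lambda_O\|^2=\|\Pi\Lambda_O\Pi\|\le\|\Pi\Lambda\Pi\|\le1/25$. With $\omega=\rho_O^{\otimes k}$ we obtain
\begin{equation}
\tr(\Pi\omega)^{1/2}=\|\Pi\sqrt\omega\|_{\HS}\le\|\Pi\Lambda_O\|+\|(\Id-\Lambda_O)\sqrt\omega\|_{\HS}\le\tfrac15+\sqrt p<\tfrac14 .
\end{equation}
So the error probability is below $1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The matrices $U^{\otimes t}\otimes\overline U^{\otimes t}$ form a compact subset of a real vector space of dimension $2d^{4t}$. Their Haar average lies in the convex hull of this set. By Carath\'eodory's theorem it is a convex combination of at most $2d^{4t}+1$ of them. The weights define an exact $t$-design with $\ln M=O(tn)$, and Lemma~\ref{lem:or} applies.
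\end{proof}

\section{Lower Bound Framework}

We follow the learning-tree framework of Refs.~\cite{CCHL21a,CCHL21b}. Refining a POVM can only help a protocol, so we may assume that every POVM has rank-one elements $d^kw_v\ket v\!\bra v$, with $v$ a unit vector and $w_v>0$. On maximally mixed replicas, outcome $v$ occurs with probability $w_v$. Completeness of the POVM says that this random vector is isotropic. Conversely, every isotropic vector defines a POVM. From now on $\E_v$ refers to this distribution.

The likelihood ratio of an outcome, and the resulting $\chi^2$-divergence, are
\begin{equation}\label{eq:lr}
\ell_O(v)=\ev{(\Id+\epsilon O)^{\otimes k}}=1+\sum_{\emptyset\ne S\subseteq[k]}\epsilon^{|S|}\ev{O^S},
\qquad \chi^2_O=\E_v(\ell_O(v)-1)^2 .
\end{equation}
Let $\Delta_k$ be the supremum of $\E_{O\sim\calE}\chi^2_O$ over all such POVMs on $k$ replicas. The following reduction is known~\cite{CGY24}, and we prove it to fix the constants.

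\begin{lemma}\label{lem:rounds}
A $k$-replica protocol for Task~\ref{task} needs at least $1/(60\Delta_k)$ rounds.
\end{lemma}

\begin{proof}
Consider a protocol with $R$ rounds. Let $P_0$ and $P_O$ be the laws of its transcript, including any random seed, on $\Id/d$ and on $\rho_O$. Fix $O$. Let $\ell_s$ and $\chi^2_s$ be the quantities~\eqref{eq:lr} in round $s$, and put $L=\prod_s\ell_s$. Let $I_s$ be the indicator that $\chi_1^2+\dots+\chi_s^2\le1/10$. It is determined before the outcome of round $s$. Put $L'=\prod_{s:I_s=1}\ell_s$.

Under $P_0$ and given the past, $\ell_s$ has mean $1$ and second moment $1+\chi_s^2\le e^{\chi_s^2}$. Hence $\E_{P_0}L'=1$ and $\E_{P_0}[L'^2\exp(-\sum_sI_s\chi_s^2)]\le1$. Since $\sum_sI_s\chi_s^2\le1/10$, it follows that $\E_{P_0}L'^2\le e^{1/10}$. Also $L=L'$ when $I_R=1$. Therefore
\begin{equation}
d_{\rm TV}(P_0,P_O)=\E_{P_0}(1-L)_+\le P_0(I_R=0)+\tfrac12\E_{P_0}|1-L'|
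\le10\sum_{s=1}^R\E_{P_0}\chi_s^2+\tfrac12\sqrt{e^{1/10}-1}.
\end{equation}
The last term is below $1/6$. Now average over $O$. Because $P_0$ does not depend on $O$, convexity gives $d_{\rm TV}(P_0,\E_OP_O)\le10R\Delta_k+1/6$. A successful protocol makes the left side at least $1/3$.
\end{proof}

To bound $\Delta_k$ we treat each degree in~\eqref{eq:lr} separately. Define
\begin{equation}
\beta_m=\sup\big(\E_v\E_O\ev{O^S}^2\big)^{1/2},
\end{equation}
where the supremum is over all $k\ge m$, all $S\subseteq[k]$ of size $m$, and all isotropic $v$ on $k$ replicas that are independent of $O$.

\begin{lemma}\label{lem:levels}
For every real $m_0\ge0$,
\begin{equation}
\sqrt{\Delta_k}\le\sum_{1\le m\le m_0}\binom km\epsilon^m\beta_m+\bigg(\sum_{m>m_0}\binom km\epsilon^{2m}\bigg)^{1/2}.
\end{equation}
In particular, $\Delta_k\le((1+\epsilon)^k-1)^2\sup_{m\ge1}\beta_m^2$.
\end{lemma}

\begin{proof}
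Apply the triangle inequality in $L^2(v,O)$ to $\ell_O(v)-1$. Each term with $|S|\le m_0$ contributes at most $\epsilon^{|S|}\beta_{|S|}$. The remaining terms sum to $\ev{X}$, where $X=\sum_{|S|>m_0}\epsilon^{|S|}O^S$. By isotropy, $\E_v\ev{X}^2\le\E_v\ev{X^2}=\tau(X^2)$. Finally, $\tau(O^SO^{S'})$ vanishes for $S\neq S'$ because $O$ is traceless, and it is at most $1$ for $S=S'$. The last claim is the case $m_0=k$.
\end{proof}

\section{Proof of the Correlator Criterion (Theorem~\ref{thm:otoc})}

Ref.~\cite{CCHL21b} bounds $\E_O\ev{O^S}^2$ for every vector $v$. A small correlator does not imply such a bound. For the product ensembles of Theorem~\ref{thm:product}, a product of singlets between two replicas has $|\ev{O\otimes O}|=1$ for every $O$. The following lemma uses the fact that the vectors of a measurement must cover the whole space.

\begin{lemma}\label{lem:main}
Let $Y$ be a bounded random Hermitian operator on a finite-dimensional space, and let $Y_1,\dots,Y_4$ be independent copies of it. For every isotropic $v$ independent of $Y$,
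\begin{equation}
\E_v\big(\E_Y\ev{Y}^2\big)^4\le\E\,\tau(Y_1Y_2\,Y_3Y_4\,Y_2Y_1\,Y_4Y_3).
\end{equation}
\end{lemma}

\begin{proof}
Define $\Phi(X)=\E_Y[YXY]$. By cyclicity of the trace,
\begin{equation}\label{eq:square}
\E\,\tau(Y_1Y_2Y_3Y_4Y_2Y_1Y_4Y_3)=\E\,\tau\big((Y_2Y_3Y_4Y_2)(Y_1Y_4Y_3Y_1)\big)
=\E_{Y_3,Y_4}\tau\big(\Phi(Y_3Y_4)\,\Phi(Y_3Y_4)^\dagger\big).
\end{equation}
In particular, this quantity is real and nonnegative.

Fix $v$, and let $b=(\E_Y\ev{Y}^2)^{1/2}$. We claim that
\begin{equation}\label{eq:pointwise}
b^8\le\E_{Y_3,Y_4}\|\Phi(Y_3Y_4)v\|^2 .
\end{equation}
We may assume $b>0$. Put $g(Y)=\ev{Y}/b$ and $A=\E_Y[g(Y)Y]$. Then $\E g(Y)^2=1$, the operator $A$ is Hermitian, and $\ev{A}=b$. Jensen's inequality and Cauchy--Schwarz give
\begin{equation}
b^4\le\ev{A^4}=\|A^2v\|^2=\big\|\E_Y[g(Y)\,AYv]\big\|^2\le\E_Y\|AYv\|^2=\ev{\Phi(A^2)}.
\end{equation}
Next, write $A^2=\E[g(Y_3)g(Y_4)Y_3Y_4]$ and apply Cauchy--Schwarz again:
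\begin{equation}
\ev{\Phi(A^2)}=\E\big[g(Y_3)g(Y_4)\ev{\Phi(Y_3Y_4)}\big]
\le\Big(\E\big|\ev{\Phi(Y_3Y_4)}\big|^2\Big)^{1/2}
\le\Big(\E\|\Phi(Y_3Y_4)v\|^2\Big)^{1/2}.
\end{equation}
This proves~\eqref{eq:pointwise}. The weights $g$ depend on $v$, but they no longer appear. We can therefore average~\eqref{eq:pointwise} over $v$, and isotropy turns its right side into~\eqref{eq:square}.
\end{proof}

Take $Y=O^S$ with $|S|=m$. The normalized trace is multiplicative over tensor factors, so the right side of Lemma~\ref{lem:main} equals $\E F^m$. By Jensen's inequality and $|F|\le1$,
\begin{equation}\label{eq:beta}
\beta_m^8\le\E F^m\le\E|F|^p\qquad\text{whenever }1\le p\le m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:otoc}]
Taking $p=1$ in~\eqref{eq:beta} gives $\beta_m^2\le(\E|F|)^{1/4}$ for every $m\ge1$. Now apply Lemmas~\ref{lem:levels} and~\ref{lem:rounds}.
\end{proof}

\section{Proof of Hardness for Designs (Theorems~\ref{thm:constant} and~\ref{thm:general})}

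\subsection{Moment Bounds}

\begin{lemma}\label{lem:Fmoments}
For the ensemble of a $t$-design and every integer $1\le j\le t/4$, we have $\E|F|^{2j}\le(C_1j/d^2)^j$.
\end{lemma}

\begin{proof}
First let $U_1,\dots,U_4$ be Haar-random. By~\eqref{eq:square} and~\eqref{eq:haar2},
\begin{equation}
0\le\E F\le\E\,\tau(O_3O_4)^2+\frac1{(d^2-1)^2}=\frac1{d^2-1}+\frac1{(d^2-1)^2}\le\frac2d .
\end{equation}
We have $\|O_i-O_i'\|_{\HS}\le2\|U_i-U_i'\|_{\HS}$, and $|\tau(XW)|\le\|X\|_{\HS}/\sqrt d$ for unitary $W$. Each $O_i$ occurs twice in $F$, so
\begin{equation}
|F-F'|\le\frac4{\sqrt d}\sum_{i=1}^4\|U_i-U_i'\|_{\HS}\le\frac8{\sqrt d}\Big(\sum_{i=1}^4\|U_i-U_i'\|_{\HS}^2\Big)^{1/2}.
\end{equation}
Fact~\ref{fact:conc} now gives $\E_{\Haar}|F|^{2j}\le(C_0j/d^2)^j$.

We replace the four Haar unitaries by samples from the design, one at a time. Fix three of the observables and call the remaining one $O$. For unitaries $A$ and $B$ that do not depend on $O$,
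\begin{equation}
F=\tau(OAOB)=d^{-1}\tr(O^{\otimes2}W),\qquad\overline F=d^{-1}\tr(O^{\otimes2}W^\dagger),\qquad W=(A\otimes B)\,\mathsf{S}.
\end{equation}
Thus $|F|^{2j}=d^{-2j}\tr\big(O^{\otimes4j}(W\otimes W^\dagger)^{\otimes j}\big)$. Since $W$ is unitary and $4j\le t$, Eq.~\eqref{eq:design} shows that each replacement changes the expectation by at most $d^{-2j}$. The lemma follows with $C_1=C_0+4$.
\end{proof}

The lowest degrees can be bounded directly, as in Ref.~\cite{CCHL21b}.

\begin{lemma}\label{lem:low}
For the ensemble of a $t$-design, $\beta_m^2\le C/d$ whenever $m\le3$ and $2m+2\le t$.
\end{lemma}

\begin{proof}
Fix $v$, and let $\sigma$ be its reduced state on $S$. Then $\ev{O^S}=\tr(\sigma O^{\otimes m})$, which is a $2m$-Lipschitz function of $U$. Under the Haar measure its mean vanishes for odd $m$. For $m=2$ its mean has absolute value at most $1/(d-1)$, by~\eqref{eq:haar2}. Fact~\ref{fact:conc} then bounds its second moment by $O(1/d)$. This second moment equals $\tr((\sigma\otimes\sigma)\E O^{\otimes2m})$. By~\eqref{eq:design}, passing to the design changes it by at most $d^{2m-t}\le d^{-2}$.
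\end{proof}

\subsection{Putting the Bounds Together}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $t\ge4$. Lemma~\ref{lem:low} gives $\beta_1^2=O(1/d)$. For $m\ge2$, Eq.~\eqref{eq:beta} and Lemma~\ref{lem:Fmoments} give $\beta_m^2\le(\E|F|^2)^{1/4}=O(d^{-1/2})$.

Let $t\ge8$. Lemma~\ref{lem:low} gives $\beta_m^2=O(1/d)$ for $m\le3$. For $m\ge4$ we have $\beta_m^2\le(\E|F|^4)^{1/4}=O(1/d)$.

In both cases $\sup_m\beta_m^2=O(d^{-\gamma})$ with an absolute constant. Lemmas~\ref{lem:levels} and~\ref{lem:rounds} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For large $n$, the hypotheses imply $C_1t\le d$ and $k\le n\,2^{3n/100}\le d^{1/30}$. For $m\ge2$ put $j=\min(\lfloor m/2\rfloor,\lfloor t/4\rfloor)$, so that $j\ge\min(m/3,t/8)$. Eq.~\eqref{eq:beta} with $p=2j$ and Lemma~\ref{lem:Fmoments} give $\beta_m\le d^{-j/8}$. Together with Lemma~\ref{lem:low} for $m=1$, this shows that for large $n$,
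\begin{equation}\label{eq:split}
\beta_m\le d^{-m/24}+d^{-t/64}\qquad\text{for all }m\ge1 .
\end{equation}

Put $x=tn/\lambda$, so that $k\epsilon^2\le x/1000$ and $x\le tn$. Apply Lemma~\ref{lem:levels} with $m_0=x/200$. For large $n$, the first term of~\eqref{eq:split} contributes at most
\begin{equation}
\sum_{m\ge1}\big(kd^{-1/24}\big)^m\le2d^{-1/120}.
\end{equation}
For $m\le m_0$ we have $\epsilon^m\le\epsilon^{-m_0}\epsilon^{2m}$, and $\epsilon^{-m_0}\le2^{\lambda m_0}=2^{tn/200}$. So the second term of~\eqref{eq:split} contributes at most
\begin{equation}
2^{-tn/64}\,2^{tn/200}\,(1+\epsilon^2)^k\le2^{-tn/64}\,2^{tn/200}\,e^{tn/1000}\le2^{-tn/120}.
\end{equation}
The remaining degrees satisfy
\begin{equation}
\sum_{m>m_0}\binom km\epsilon^{2m}\le2^{-m_0}(1+2\epsilon^2)^k\le2^{-x/200}e^{x/500}\le2^{-x/500}.
\end{equation}
Altogether $\sqrt{\Delta_k}\le3\cdot2^{-n/120}+2^{-x/1000}$, and hence $\Delta_k\le16\cdot2^{-\min(n,x)/500}$. The theorem follows from Lemma~\ref{lem:rounds}.
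\end{proof}

\section{Proof of the Trichotomy (Theorem~\ref{thm:product})}

Applying the same unitary to every qubit rotates $\calA$ without changing the difficulty of the task. We use this freely.

\subsection{Coplanar Axes}

Take the plane to be the $xy$-plane. Every $O$ in the ensemble then acts as $O\ket z=e^{i\varphi_O(z)}\ket{\bar z}$, where $\bar z$ is the bitwise complement of $z\in\{0,1\}^n$. Let $v=(\ket z+\omega\ket{\bar z})/\sqrt2$, with $z$ uniform and $\omega$ independent and uniform in $\{\pm1,\pm i\}$. This vector is isotropic, so it defines a single-copy POVM. We have
\begin{equation}
\ev{O}=\mathrm{Re}\big(\overline\omega\,e^{i\varphi_O(z)}\big),\qquad\E_v\ev{O}=0,\qquad\E_v\ev{O}^2=\tfrac12 .
\end{equation}
By~\eqref{eq:lr}, the statistic $\ev{O}\in[-1,1]$ has mean $0$ on $\Id/d$ and mean $\epsilon/2$ on $\rho_O$. Repeat the measurement, and answer ``maximally mixed'' unless the empirical mean exceeds $\epsilon/4$ for some $O$. By Hoeffding's inequality and a union bound over the $|\calA|^n$ observables, $O(n/\epsilon^2)$ rounds suffice.

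\subsection{Three Orthogonal Axes}

Take the axes to be the coordinate axes, up to sign. For any unit vector $v$, the sum of $\ev{P}^2$ over all Pauli operators $P$ equals $2^n$. Hence $\Delta_1\le\epsilon^2(2/3)^n$, and Lemma~\ref{lem:rounds} gives $1$-replica hardness.

On two replicas the operators $P\otimes P$ commute, so they can all be measured at once. The outcome for $O\otimes O$ has mean $0$ on $\Id/d$ and mean $\epsilon^2$ on $\rho_O$. Thresholding the empirical means at $\epsilon^2/2$ solves the task in $O(n/\epsilon^4)$ rounds. The same protocol works for the ensemble of the Clifford group.

\subsection{All Other Sets of Axes}

The upper bound is Lemma~\ref{lem:or} with $M=|\calA|^n$. For the lower bound, note that $F$ is a product of $n$ independent single-qubit correlators. So $\E|F|=q^n$, where $q\in(0,1]$ depends only on $\calA$. We show that $q<1$.

For $a,b\in\calA$, let $R_{ab}\in SO(3)$ be the rotation of the Bloch sphere induced by $(a\cdot\vec\sigma)(b\cdot\vec\sigma)\in SU(2)$. If $a\ne b$, it is the nontrivial rotation about $a\times b$ by twice the angle between $a$ and $b$. An element of $SU(2)$ has normalized trace of absolute value $1$ only if it is $\pm\Id$. Thus $q=1$ would force all the rotations $R_{ab}$ to commute. Two nontrivial rotations about different axes commute only if both are rotations by $\pi$.

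Suppose that $q=1$, and let $a,b,c\in\calA$ be linearly independent. The vectors $a\times b$, $b\times c$ and $a\times c$ are pairwise non-parallel, so $R_{ab}$, $R_{bc}$ and $R_{ac}$ are all rotations by $\pi$. Hence every linearly independent triple in $\calA$ is orthonormal. Such a triple $a,b,c$ exists, because $\calA$ is not coplanar. A fourth axis $e$ would have a nonzero component along one of them, say $c$. Then $a,b,e$ would be linearly independent, hence orthonormal, and $e$ would be parallel to $c$. So $\calA$ consists of three orthogonal axes, which is the case already treated.

Therefore $q<1$. For $k\le n\ln(1/q)/(16\epsilon)$, Theorem~\ref{thm:otoc} shows that the number of rounds is at least $q^{-n/4}e^{-2k\epsilon}/60\ge q^{-n/8}/60$. This completes the proof of Theorem~\ref{thm:product}. \qed

\end{document}
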